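\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ad}{\mathrm{ad}\,}

\begin{document}

\title{No Closed Form for the Distribution of the Sample Variance from Bounded Random Variables with an Analytic Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $n\le4$ independent observations with a common polynomial density on a bounded interval, the distribution function of the sample variance is known to be piecewise elementary. It is shown that this fails for every polynomial density and every $n\ge5$. Higher transcendental functions do not help. If $n\ge 8r-1$, no finite composition of algebraic functions and solutions of linear differential equations of order at most $r$ with algebraic coefficients represents the distribution. Both results hold for all densities which are restrictions of entire functions. For polynomial densities, $\lfloor (n-1)/2\rfloor$--fold iterated integrals of algebraic functions are sufficient and necessary. For every density which is analytic on the closed interval the required order tends to infinity with $n$, so no finite list of such special functions serves all sample sizes.
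\end{abstract}

\section*{\large 1. \ Introduction}

Under normality one family of functions gives the distribution of the sample variance $s^2$ for every sample size $n$. For bounded continuous parents, complete finite formulas are known only for very small samples. Rietz (1931) solved the case of three uniform observations. Osan, Chu and Yu (2026) and Osan (2026) proved, for $n=3$ and $n=4$ respectively, that the cumulative distribution function (cdf) is piecewise elementary for every polynomial density. They leave $n\ge5$ open. The first of these papers also proves non--elementarity for one rational density with $n=3$, and the second surveys the older work.

For arbitrary $n$, Royen (2008) gave the cdf as an integral over a Fourier series. Its coefficients are finite expressions in the error function if the density is an ordinary or a trigonometric polynomial. It is natural to ask whether the integral and the series can be removed, possibly by admitting further special functions. The present paper shows that they cannot.

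Let $X_1,\ldots,X_n$ be i.i.d. with a density $f$ on $[0,1]$, and put
\begin{equation}\label{Q}
Q(y)=\sum_{i=1}^n(y_i-\overline y)^2,\qquad F_Q(x)=P\{Q(X_1,\ldots,X_n)\le x\}=P\{(n-1)s^2\le x\}.
\end{equation}
For the densities considered here $F_Q$ is analytic outside the set of \emph{breakpoints}
\begin{equation}\label{Sigma}
\Sigma=\{0\}\cup\{ab/(a+b)\ |\ a,b\ge1 \mbox{ integers},\ a+b\le n\}.
\end{equation}
The largest breakpoint is $q=\lfloor n^2/4\rfloor/n$, the maximum of $Q$ on the unit cube. The restrictions of $F_Q$ to the open intervals determined by $\Sigma$ are called its \emph{pieces}.

An impossibility theorem needs a wide notion of a closed form. The following one allows special functions to be substituted into each other without restriction.

\paragraph{\sc Definition :} Let $\fA$ be a family of algebras of complex square matrices, each containing its unit matrix. A function $g$ is \emph{of class $\fA$} at a point if on some disc around it there are fields of meromorphic functions
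\[
\bC(x)=K_0\subset K_1\subset\ldots\subset K_t\ni g
\]
with the following property. Each $K_\nu$ is either a finite algebraic extension of $K_{\nu-1}$, or it is generated over $K_{\nu-1}$ by the entries of an invertible matrix $Y$ with
\begin{equation}\label{step}
Y'=\Big(\sum_{j=1}^sA_ju_j'\Big)Y,\qquad \frac{\partial A_j}{\partial u_i}-\frac{\partial A_i}{\partial u_j}=[A_i,A_j].
\end{equation}
Here $u_1,\ldots,u_s\in K_{\nu-1}$ are algebraically independent over $\bC$, the entries of the $A_j$ lie in $K_{\nu-1}$ and are algebraic over $\bC(u_1,\ldots,u_s)$, and $Y$ and the $A_j$ take their values in one algebra of $\fA$.

\medskip
Thus $Y=Z(u_1,\ldots,u_s)$, where $Z$ is a fundamental matrix of the system $\partial Z/\partial u_j=A_jZ$ and the arguments are functions already constructed. Algebraically dependent arguments are covered by restricting the system to the variety on which they lie. Three families will be used.

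\begin{itemize}
\item The commutative algebras yield all \emph{elementary functions}, by means of $Y=e^u$ and $Y=\left(\begin{smallmatrix}1&\log u\\0&1\end{smallmatrix}\right)$.
\item The algebras of block matrices $\left(\begin{smallmatrix}\alpha&0\\ v&p(J)\end{smallmatrix}\right)$, with a scalar $\alpha$, a column $v$ and a polynomial $p$ in the lower shift matrix $J$, yield in addition all classical \emph{polylogarithms}. Take $\alpha=1$, $v=(\mathrm{Li}_1(u),\ldots,\mathrm{Li}_l(u))^T$ and $p(J)=\exp(J\log u)$.
\item The full matrix algebras of size at most $r$ yield the \emph{closed forms of order $r$}. Order 2 already includes the error function, the incomplete gamma and beta functions, Bessel and parabolic cylinder functions, ${}_1F_1$, ${}_2F_1$ and the complete elliptic integrals, all with arbitrary constant parameters.
\end{itemize}

An \emph{identity of degree $d$} of $\fA$ is a linear combination of iterated commutators, each containing every one of the variables $Z_1,\ldots,Z_d$ exactly once, which is non--zero as a non--commutative polynomial but vanishes on all algebras of $\fA$.

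The proofs compare such identities with the logarithmic singularities that a piece of $F_Q$ acquires under analytic continuation. The coefficients of the logarithms can be extracted one after another in only one order, and this contradicts every identity of sufficiently low degree. Section 2 treats entire densities and contains an application to Greenwood's statistic. Section 3 treats densities which are only analytic on $[0,1]$.

Several tools are borrowed. Monodromy of volume functions as an obstruction to formulas appears in Vassiliev (2014), and analytic continuation of closed forms in Khovanskii (2014). Solvability by equations of lower order was studied by Singer (1985). Lemma 1 uses the method of Ax (1971), with the connection form employed by Bl\'azquez--Sanz, Casale, Freitag and Nagloo (2021). Reducing an integral to the faces of a polytope by Euler's identity is the device of Lasserre (1998). The only result quoted without proof, apart from textbook facts, is the Amitsur--Levitzki theorem.

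\section*{\large 2. \ The distribution of $Q$ for polynomial and entire parent densities}

\begin{theorem}\label{T1}
Let the density $f$ be the restriction of an entire function to $[0,1]$, and let $\xi=ab/k$ with $a,b\ge1$ and $k=a+b\le n$. If $\fA$ has an identity of degree $d\ge2$ and $k\ge2d+1$, then at least one of the two pieces of $F_Q$ adjacent to $\xi$ is nowhere of class $\fA$. In particular, the two pieces are not both
\begin{enumerate}
\item[(i)] elementary, if $k\ge5$;
\item[(ii)] composed of elementary functions and polylogarithms, if $k\ge9$;
\item[(iii)] closed forms of order $2$, even with polylogarithms admitted, if $k\ge11$;
\item[(iv)] closed forms of order $r$, if $k\ge8r-1$.
\end{enumerate}
Since $F_Q=1$ to the right of $q$, the piece which ends at $q$ has none of these forms under the respective conditions with $k=n$.
\end{theorem}

\paragraph{\sc Remarks :} The theorem covers the uniform density, all ordinary and trigonometric polynomials, and the truncated exponential and normal densities. Together with the results cited above it shows that, for any polynomial density, $F_Q$ is piecewise elementary if and only if $n\le4$.

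The obstruction is not confined to the extreme tail. We have $k\ge4\xi$, so order $r$ fails at every breakpoint $\xi\ge2r$. Consecutive breakpoints are at most $1/2$ apart, and the mean of $Q$ is proportional to $n-1$. For large $n$ the failure therefore occurs throughout the central part of the distribution.

\medskip
The first two lemmas give a criterion which excludes a closed form. Write $D=d/dx$.

\begin{lemma}\label{L1}
Let $K=K_t$ be as in the definition and let $\cM$ be the field of all meromorphic functions on the disc. Let $\fl$ be the Lie algebra of those derivations of $K$ which vanish on $\bC(x)$ and commute with $D$.
\begin{enumerate}
\item[(a)] $\fl$ satisfies every identity of $\fA$.
\item[(b)] Let $L$ be a field with $\bC(x)\subset L\subset K$ and $DL\subset L$. Every derivation $\partial:L\to\cM$ which vanishes on $\bC(x)$ and commutes with $D$ is the restriction of an element of $\fl$.
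\item[(c)] Every analytic continuation of a function $g\in K$ is of class $\fA$ on a dense open subset of its domain.
\end{enumerate}
\end{lemma}

\paragraph{\sc Proof :} For a derivation $\delta$ of $K$ over $\bC$ and a step (\ref{step}) put $A(\delta)=\sum A_j\,\delta u_j$, and define the matrix $\omega(\delta)$ by
\[
\delta Y=A(\delta)Y+Y\omega(\delta).
\]
The second condition in (\ref{step}) gives $\delta A(\varepsilon)-\varepsilon A(\delta)=A([\delta,\varepsilon])+[A(\delta),A(\varepsilon)]$. Computing $[\delta,\varepsilon]Y$ we obtain
\begin{equation}\label{MC}
\omega([\delta,\varepsilon])=\delta\omega(\varepsilon)-\varepsilon\omega(\delta)+[\omega(\delta),\omega(\varepsilon)].
\end{equation}
Collect the matrices of all steps into one element $\omega(\delta)\in K\otimes\mathcal B$, where $\mathcal B$ is the direct sum of the algebras used.

Let $T$ be the $K$--space of derivations of $K$ which vanish on $\bC(x)$. The map $\omega$ is $K$--linear. It is injective on $T$, because $\omega(\delta)=0$ forces $\delta$ to vanish on $K_1,K_2,\ldots$ in turn. Since $\omega(D)=0$, formula (\ref{MC}) gives $\omega([D,\delta])=D\omega(\delta)$. As $[D,T]\subset T$, the subspace $\omega(T)$ is stable under $D$.

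Take the reduced echelon basis of $\omega(T)$ with respect to a basis of $\mathcal B$. The derivative of a basis vector lies in $\omega(T)$ and is zero in all pivot positions, so it is zero. The corresponding derivations $\delta_\alpha$ therefore lie in $\fl$, and they form a $K$--basis of $T$. For all $\delta\in\fl$ the element $\omega(\delta)$ is constant. By (\ref{MC}), $\omega$ embeds the Lie algebra $\fl$ into $\mathcal B$, which proves (a).

In characteristic zero $\partial$ extends to a derivation $K\to\cM$. Hence $\partial=\sum c_\alpha\delta_\alpha$ on $L$ with $c_\alpha\in\cM$. We may restrict the sum to derivations whose restrictions to $L$ are linearly independent over $\cM$. Then $0=[D,\partial]=\sum c_\alpha'\delta_\alpha$ on $L$, so the $c_\alpha$ are constant. This proves (b).

For (c), suppose that the generators of $K_{\nu-1}$ have been continued meromorphically along some path. Those of $K_\nu$ satisfy an algebraic or a linear differential equation over $K_{\nu-1}$. Its singular points near the path are isolated and can be avoided by an arbitrarily small change of the path. So the whole tower can be continued along paths arbitrarily close to any given one. Continuation is an isomorphism of differential fields and preserves the conditions of the definition. \hfill$\Box$

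\medskip
Two towers on the same disc can be placed on top of each other. By (c), therefore, linear combinations of continuations of functions of class $\fA$ are again of class $\fA$ on a dense open set.

\begin{lemma}\label{L2}
Let $g$ be holomorphic on a disc, let $M_1,\ldots,M_d$ denote continuation along $d$ loops based in this disc, and put $N_j=(M_j-1)/(4\pi i)$. Suppose that all functions $N_{j_l}\cdots N_{j_1}g$ with $l\le d+1$ exist, that they vanish unless $j_1<\ldots<j_l$, and that $N_d\cdots N_1g\ne0$. If $\fA$ has an identity of degree $d$, then $g$ is nowhere of class $\fA$.
\end{lemma}

\paragraph{\sc Proof :} Suppose $g\in K$ on a smaller disc. Let $R$ be the $\bC$--algebra generated by $x$, the functions $h=N_{j_l}\cdots N_{j_1}g$ with $0\le l<d$, and their derivatives. Since $N_j^2h=0$, we have $M_j^\nu h=h+4\pi i\nu N_jh$ for all integers $\nu\ge0$. Hence $M_j^\nu u$ is a polynomial in $\nu$ for every $u\in R$. Let $4\pi i\,\partial_ju$ be its linear coefficient.

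As $M_j^\nu$ is a ring homomorphism which commutes with $D$, the map $\partial_j:R\to\cM$ is a derivation which commutes with $D$. It vanishes on $\bC[x]$, and $\partial_jh=N_jh$. Extend it to the field of fractions of $R$, and let $L$ be the intersection of this field with $K$. By lemma \ref{L1}(b) there are $\delta_j\in\fl$ with $\delta_j=\partial_j$ on $L$. Induction on $l$ shows that all the functions $h$ lie in $L$ and that
\[
\delta_{j_l}\cdots\delta_{j_1}g=N_{j_l}\cdots N_{j_1}g,\qquad l\le d .
\]
Expand the identity $P$ into monomials, and number its variables so that $Z_d\cdots Z_1$ has a coefficient $c\ne0$. Then $P(\delta_1,\ldots,\delta_d)g=c\,N_d\cdots N_1g\ne0$, contrary to lemma \ref{L1}(a). \hfill$\Box$

\medskip
Next a triangular differential system for $F_Q$ is derived. A \emph{face} $E$ of the unit cube of type $(a,b)$ is obtained by fixing $a$ coordinates at $0$ and $b$ coordinates at $1$. Its dimension is $|E|=n-a-b$, and it is \emph{proper} if $a+b\ge1$. For a proper face let $o_E\in E$ be the point whose free coordinates all equal $b/(a+b)$, and let $x_E=ab/(a+b)$. For the cube itself put $o_E=0$ and $x_E=0$. On the affine hull of $E$ we have
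\[
Q(y)=x_E+Q(y-o_E),
\]
and the last term is positive definite in the free coordinates if $E$ is proper.

Fixing a free coordinate $i$ at $0$ or $1$ gives the facets $G=E_i^0$ and $G=E_i^1$ of $E$. Put $h_{EG}=(o_E)_i$ in the first case and $h_{EG}=1-(o_E)_i$ in the second. For a facet $G$ of a proper face $E$ we have $x_G\ge x_E$, $h_{EG}\ge0$ and
\begin{equation}\label{order}
h_{EG}>0\iff x_G>x_E\iff x_G>0 .
\end{equation}

A \emph{box} is a product $\chi(y)=\prod\chi_i(y_i)$ whose factors are taken from
\[
1_{[0,1]},\qquad -1_{(-\infty,0]},\qquad -1_{[1,\infty)},\qquad 1,
\]
and whose support meets every set $\{Q\le x\}$ in a bounded set. In all four cases the derivative of $\chi_i$ consists of a mass $\alpha_i$ at $0$ and a mass $-\beta_i$ at $1$, with $\alpha_i,\beta_i\in\{0,1\}$. A face \emph{belongs} to the box if $\alpha_i=1$ for each of its coordinates fixed at $0$ and $\beta_i=1$ for each coordinate fixed at $1$. For such a face and a weight $w$ put
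\[
V_E[w](x)=\int 1_{\{Q\le x\}}\,w(y)\prod_{i\ \mathrm{free}}\chi_i(y_i)\,dy_i ,
\]
integrated over the affine hull of $E$. For all other faces put $V_E[w]=0$. The index is omitted if $E$ is the whole cube. For the box $1_{[0,1]^n}$ and $w=\prod f(y_i)$ we have $V[w]=F_Q$.

Apply partial integration to $\sum_i\partial_i\big((y-o_E)_i\,w\,1_{\{Q\le x\}}\big)$, summed over the free coordinates. In the sense of distributions in $x$ this gives
\begin{equation}\label{Euler}
2(x-x_E)V_E[w]'=|E|\,V_E[w]+V_E[(y-o_E)\cdot\nabla w]-\sum_Gh_{EG}V_G[w],
\end{equation}
where $G$ runs over the facets of $E$. In particular the \emph{vector of the box}, with components $V_E[1]$ indexed by the proper faces, solves on each interval between breakpoints the system
\begin{equation}\label{sys}
2(x-x_E)S_E'=|E|\,S_E-\sum_Gh_{EG}S_G .
\end{equation}
Its components with $|E|\ge1$ are continuous on the real line. All solutions of (\ref{sys}) can be continued along every path in $\bC\setminus\Sigma$. They will be regarded as functions on the upper half--plane.

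To each proper face $E$ we attach a special solution $\Gamma^E$. If $x_E>0$, let $\chi^E$ be the box with the factor $-1_{(-\infty,0]}$ for the coordinates fixed at $0$, $-1_{[1,\infty)}$ for those fixed at $1$, and $1$ for the free ones. On its support
\begin{equation}\label{cone}
Q(o_E+z)=x_E+\frac{2b}{a+b}\sum_{i\ \mathrm{fixed\ at}\ 0}|z_i|+\frac{2a}{a+b}\sum_{i\ \mathrm{fixed\ at}\ 1}|z_i|+Q(z),
\end{equation}
so the region of integration shrinks to $o_E$ as $x\downarrow x_E$. Let $\Gamma^E$ be the vector of this box for $x>x_E$, and write $\gamma^E[w]$ for its integral $V[w]$ there. Then
\[
\Gamma^E_E=\kappa_E(x-x_E)^{|E|/2},\qquad\kappa_E>0 .
\]
The other non--zero components belong to faces $H\supset E$. These have $x_H<x_E$, and the components vanish at $x_E$. By (\ref{sys}), $\Gamma^E$ is $(x-x_E)^{|E|/2}$ times a vector which is holomorphic at $x_E$.

If $x_E=0$, let $\Gamma^E$ have the single non--zero component $\Gamma^E_E=\kappa_Ex^{|E|/2}$, again the volume of $\{Q\le x\}$ in the affine hull of $E$. This is a solution by (\ref{order}).

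\begin{lemma}\label{L3}
(a) For every polynomial $w$ and every face $H$, including the cube, there are polynomials $p_E$, independent of the box, such that $V_H[w]=\sum_{E\ \mathrm{proper}}p_E(x)V_E[1]$.

(b) Let $S^-$ and $S^+$ be the solutions given by the vector of the box $1_{[0,1]^n}$ to the left and to the right of a breakpoint $\xi>0$. Then
\begin{equation}\label{jump}
S^+-S^-=\sum_{x_E=\xi}\Gamma^E .
\end{equation}
\end{lemma}

\paragraph{\sc Proof :} (a) Write $w=\sum\partial_iW$ with a polynomial $W$. Since $\sum\partial_iQ=0$, partial integration expresses $V[w]$ by the integrals of $W$ over the facets of the cube. On the affine hull of a proper face $E$ we can write $w=w(o_E)+\sum W_i\,\partial_iQ$, summed over the free coordinates, with $\deg W_i<\deg w$. If $I$ denotes integration in $x$ from $-\infty$, then
\[
V_E[W_i\,\partial_iQ]=I\big(V_E[\partial_iW_i]+V_{E_i^0}[W_i]-V_{E_i^1}[W_i]\big).
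\]
By induction on the degree, $V_H[w]$ is a linear combination of functions $I^\nu V_E[1]$. Furthermore (\ref{sys}) gives, for $S_E=V_E[1]$,
\[
\big(l+1+\tfrac12|E|\big)\,I\big((x-x_E)^lS_E\big)=(x-x_E)^{l+1}S_E+\tfrac12\sum_Gh_{EG}\,I\big((x-x_E)^lS_G\big).
\]
By induction on $|E|$, the polynomial combinations of the $S_E$ are stable under $I$. No coefficient in these formulas depends on the box.

(b) Subtract from the vector of the cube the vectors of all boxes $\chi^E$ with $x_E=\xi$; the latter vanish for $x<\xi$. It has to be shown that the difference is analytic at $\xi$. A component with $x_H=\xi$ is zero near $\xi$, because $o_H$ lies in the relative interior of $H$. A component with $x_H\ne\xi$ is continuous at $\xi$, and its equation is regular there. Induction on $|H|$ gives the assertion. \hfill$\Box$

\medskip
For $\eta\in\Sigma$ let $M_\eta$ denote continuation from the upper half--plane twice counterclockwise along a small circle around $\eta$, and put $N_\eta=(M_\eta-1)/(4\pi i)$. A face $H\supset E$ is called a \emph{successor} of $E$ if $|H|$ is the smallest even number exceeding $|E|$.

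\begin{lemma}\label{L4}
(a) On the solutions of (\ref{sys}), $N_\zeta N_\eta=0$ whenever $\zeta\ge\eta$.

(b) Let $E$ have at least three fixed coordinates, let $x_E>\eta$, and let $x_H\le\eta$ for all successors $H$ of $E$. Then
\begin{equation}\label{log}
N_\eta\Gamma^E=(-1)^{|E|+1}\,i\sum_H\nu_H\Gamma^H,\qquad\nu_H>0,
\end{equation}
where the sum, possibly empty, runs over the successors with $x_H=\eta$.
\end{lemma}

\paragraph{\sc Proof :} Let $S$ be a solution. Its components with $x_H>\eta$ are holomorphic at $\eta$. If $x_H=\eta$, then $\sum h_{HG}S_G$ is holomorphic at $\eta$ by (\ref{order}). In this case $S_H$ is a holomorphic function plus a multiple of $(x-\eta)^{|H|/2}$ for odd $|H|$, and a holomorphic function plus $\lambda_H(x-\eta)^{|H|/2}\log(x-\eta)$ for even $|H|$. Here
\begin{equation}\label{res}
-2\lambda_H=\mbox{Taylor coefficient of order } |H|/2 \mbox{ of } \sum_Gh_{HG}S_G \mbox{ at } \eta .
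\end{equation}
The equations of the remaining components are regular at $\eta$. Successive integration gives
\[
S=S^{(0)}+S^{(1)}\sqrt{x-\eta}+S^{(2)}\log(x-\eta)
\]
with vectors $S^{(\nu)}$ holomorphic at $\eta$ and $S^{(2)}(\eta)=0$. The solution $N_\eta S=S^{(2)}$ is thus determined by its components with $x_H=\eta$, and
\[
N_\eta S=\sum_{x_H=\eta,\ |H|\ \mathrm{even}}(\lambda_H/\kappa_H)\,\Gamma^H .
\]
This is holomorphic at every $\zeta\ge\eta$, which proves (a).

Now let $S=\Gamma^E$. By (\ref{order}) and the hypothesis, every proper face $H\supset E$ of even dimension with $x_H=\eta$ is a successor. (If $\eta=0$, the hypothesis forces $E$ to be of type $(2,1)$ or $(1,2)$ and of even dimension, so that its successors are facets of the cube.) Let $H$ be such a successor and $|H|=2j+2$. For $x_G>\eta$, the Taylor coefficient of order $j+1$ at $\eta$ of $(x-x_G)^{j+1/2}$, continued through the upper half--plane, is
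\begin{equation}\label{binom}
-i\binom{j+1/2}{j+1}(x_G-\eta)^{-1/2},
\end{equation}
and the binomial coefficient is positive. If $|E|=2j+1$, only $G=E$ contributes to (\ref{res}), and $\lambda_H$ is a positive multiple of $i$.

If $|E|=2j$, the two faces $G$ between $E$ and $H$ contribute. For them
\begin{eqnarray*}
\Gamma^E_G&=&-\tfrac12h_{GE}\kappa_E(x-x_G)^{j+1/2}\int_{x_E}^x(t-x_G)^{-j-3/2}(t-x_E)^j\,dt\\
&=&P_G(x)-c_G(x-x_G)^{j+1/2}.
\end{eqnarray*}
The second line follows from $\int_{x_E}^x=\int_{x_E}^\infty-\int_x^\infty$. Here $c_G>0$, and $P_G$ is a polynomial of degree at most $j$, which does not affect (\ref{res}). At least one of the two faces has $x_G>0$ and hence $h_{HG}>0$. By (\ref{binom}), $\lambda_H$ is a positive multiple of $-i$. \hfill$\Box$

\medskip
The last lemma carries these relations from polynomial to analytic weights. Distances in $\bC^n$ refer to the maximum norm.

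\begin{lemma}\label{L5}
Fix a box and a path from a real point $x_0$ to $x$ which avoids the values $x_E$ of all faces belonging to the box. Let $R$ be the part of the support where $Q\le x_0$, let $\rho_E=\max_{y\in R}|y-o_E|$, and put
\[
\ell=\int\max_E\frac{|dt|}{|t-x_E|},\qquad \ell'=\int\max_E\frac{\rho_E\,|dt|}{|t-x_E|}.
\]
The integrals are taken along the path and the maxima over the faces of positive dimension belonging to the box. Then, for all polynomials $w$, the continuation of $V[w]$ satisfies
\begin{equation}\label{bound}
|V[w](x)|\le C\max\{|w(y)|\ \big|\ \mathrm{dist}(y,R)\le e^\ell\ell'\},
\end{equation}
where $C$ is independent of $w$ and locally bounded in the end point $x$.
\end{lemma}

\paragraph{\sc Proof :} For a face $E$ of positive dimension put $\tau(t)=((x-x_E)/(t-x_E))^{1/2}$ along the path, with $\tau=1$ at its end, and $w_t(y)=w(o_E+\tau(t)(y-o_E))$. Differentiating $\tau(t)^{|E|}V_E[w_t](t)$ and using (\ref{Euler}) we find
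\[
V_E[w](x)=\tau(x_0)^{|E|}V_E[w_{x_0}](x_0)-\sum_Gh_{EG}\int_{x_0}^x\tau(t)^{|E|}\,V_G[w_t](t)\,\frac{dt}{2(t-x_E)} .
\]
For a vertex the continuation of $V_E[w]$ is constant. Iteration represents $V[w](x)$ as the integral of $w$ against a finite complex measure. Each point which occurs arises from some $y_0\in R$ by successive dilations $y_j=o_j+\tau_j(y_{j-1}-o_j)$, where $o_j=o_{E_j}$. The numbers $\mu_j=|\log\tau_j|$ are bounded by the integrals of $|dt|/|t-x_{E_j}|$ over non--overlapping parts of the path. From
\[
y_j-y_0=\tau_j(y_{j-1}-y_0)+(\tau_j-1)(y_0-o_j),\qquad|\tau_j-1|\le\mu_je^{\mu_j},
\]
we obtain $|y_j-y_0|\le\exp(\sum\mu_\nu)\sum\mu_\nu\rho_{E_\nu}\le e^\ell\ell'$. \hfill$\Box$

\medskip
Suppose that $w$ is a uniform limit of polynomials on a neighbourhood of the set in (\ref{bound}). Then $V[w]$ can be continued along the path, and its continuation is the limit of those belonging to the polynomials. For entire $w$ this applies to every path. Hence \emph{every linear relation with constant coefficients between continuations of the functions $V[w]$, for one or several boxes, which holds for all polynomials holds for all entire $w$.} Short paths show that $F_Q$ is analytic outside $\Sigma$ whenever $f$ is analytic on $[0,1]$.

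\paragraph{\sc Proof of theorem 1 :} We may assume that $a\ge b$ and that $k\le n$ is as large as possible for the given $\xi$. Then $a\ge3$. Let $S_0$ be the sum of all $\Gamma^E$ with $x_E=\xi$ and $|E|\equiv n-k \pmod 2$. As long as the faces occurring in $S_{j-1}$ have at least three fixed coordinates, let $\eta_j$ be the largest value $x_H$ among their successors, and put $S_j=N_{\eta_j}S_{j-1}$. Then $\xi>\eta_1>\eta_2>\ldots$. By (\ref{log}) there is no cancellation: $S_j$ is a power of $i$ times a non--empty positive combination of solutions $\Gamma^H$ with $x_H=\eta_j$.

Only faces with $k$ fixed coordinates contribute to $S_1$. Indeed, $1/x_E=1/a+1/b$, and any other pair $a'\ge b'$ with the same value has $a'\le a-1$. For such a pair, freeing one or two coordinates increases $1/x_E$ by at least $1/(a'(a'-1))$ or $2/(a'(a'-1))$ respectively. For $(a,b)$ the strictly smaller increments $1/(a(a-1))$ and $2/(a(a-2))$ are available. So the faces in $S_1$ have $k-1$ or $k-2$ fixed coordinates, and each further step frees two more. The process stops after $m\ge\lfloor(k-1)/2\rfloor\ge d$ steps.

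The construction is invariant under permutations of the coordinates and under $y\to(1,\ldots,1)-y$. For even $n$, therefore, $S_m$ is a non--zero multiple of the sum of the vectors of the boxes $\chi^E$ with $E$ of type $(1,1)$. For odd $n$ it is a non--zero multiple of $\sum\Gamma^E$ over all facets of the cube, which is the sum of the vectors of the $n$ boxes $1_{[0,1]}(y_i)$.

Let $g$ be the sum of the $\gamma^E[w]$ over the faces in $S_0$. For polynomial $w$, lemma \ref{L3}(a) gives
\begin{equation}\label{end}
N_{\eta_m}\cdots N_{\eta_1}g=c\sum V[w],
\end{equation}
summed over the boxes just named, with $c\ne0$ independent of $w$. By lemma \ref{L4}(a), a product of the $N_{\eta_j}$ annihilates $g$ unless its factors are applied with strictly increasing indices. By lemma \ref{L5} both statements hold for $w=\prod f(y_i)$.

For this $w$ all terms of the sum in (\ref{end}) are equal. For even $n$ each of them is
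\[
\int_{y_1\le0,\ y_2\ge1,\ Q\le x}\ \prod f(y_i)\,dy .
\]
As $x\downarrow1/2$ the region shrinks to $(0,1,\frac12,\ldots,\frac12)$. Near this point the integrand has a constant sign on the region and is non--zero almost everywhere. For odd $n$ each term is
\[
\int_{0\le y_1\le1,\ Q\le x}\ \prod f(y_i)\,dy\ \simeq\ \kappa\,x^{(n-1)/2}\int_0^1f(y)^n\,dy,\qquad x\to0,\quad\kappa>0 .
\]
In both cases (\ref{end}) is non--zero, and so $N_{\eta_d}\cdots N_{\eta_1}g\ne0$. By lemma \ref{L2}, $g$ is nowhere of class $\fA$.

By (\ref{jump}) and lemmas \ref{L3}(a) and \ref{L5}, the two pieces adjacent to $\xi$ differ by $\sum_{x_E=\xi}\gamma^E[w]$. One turn around $\xi$ multiplies $\gamma^E[w]$ by $(-1)^{|E|}$. Hence $g$ is a linear combination of continuations of the two pieces. By lemma \ref{L1}(c), one of them is nowhere of class $\fA$.

It remains to supply the identities. For (i) take $[Z_1,Z_2]$. In the algebras of the polylogarithms the product of any two commutators is zero, so $[[Z_1,Z_2],[Z_3,Z_4]]$ serves for (ii). For the other cases consider
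\[
P_l=\sum_\sigma\mathrm{sgn}(\sigma)\ \ad Z_{\sigma(1)}\cdots\ad Z_{\sigma(l)}\,(Z_{l+1}),\qquad\ad Z=[Z,\,\cdot\,],
\]
summed over the permutations of $1,\ldots,l$. It has degree $l+1$ and contains $Z_1\cdots Z_{l+1}$ with coefficient 1. For $2\times2$ matrices the operators $\ad Z$ span a space of dimension 3, so $P_4=0$. Also $P_4$ is a combination of terms $[[Z_i,Z_j],[[Z_{i'},Z_{j'}],Z_5]]$, so it vanishes on the algebras of the polylogarithms. This gives (iii).

The theorem of Amitsur and Levitzki (1950) states that $\sum_\sigma\mathrm{sgn}(\sigma)Z_{\sigma(1)}\cdots Z_{\sigma(2r)}=0$ for all $r\times r$ matrices. Following the device of Rosset (1976), let $e_1,e_2,\ldots$ generate an exterior algebra. Put $U=\sum e_j\otimes U_j$ and $W=\sum e_j\otimes W_j$, where $U_j$ and $W_j$ denote left and right multiplication by $Z_j$. Then $U^{2r}=W^{2r}=0$ and $UW=-WU$. Consequently $(U-W)^{4r-2}=(U^2+W^2)^{2r-1}=0$. This says that $P_{4r-2}=0$, an identity of degree $4r-1$, and (iv) follows. \hfill$\Box$

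\medskip
The system (\ref{sys}) also shows what is sufficient.

\begin{theorem}\label{T2}
Let $f$ be a polynomial density, $n\ge5$ and $m=\lfloor(n-1)/2\rfloor$. Every piece of $F_Q$ is a linear combination, with algebraic coefficients, of at most $m$--fold iterated integrals of algebraic functions. The piece which ends at $q$ is not composed of elementary functions and at most $(m-1)$--fold iterated integrals of algebraic functions. The least $r$ for which all pieces are closed forms of order $r$ satisfies
\[
(n+1)/8<r\le(n+1)/2 .
\]
\end{theorem}

\paragraph{\sc Proof :} On a fixed interval let $\mathcal W_j$ be the space of such combinations of at most $j$--fold integrals, with $\mathcal W_{-1}=0$. We claim that $S_E\in\mathcal W_j$ for every solution of (\ref{sys}) if $|E|=2j$ or $|E|=2j+1$. Write $S_E=(x-x_E)^{|E|/2}T_E$, so that
\[
T_E'=-\tfrac12(x-x_E)^{-|E|/2-1}\sum_Gh_{EG}S_G .
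\]
For $|E|=2j$ induction gives $T_E'\in\mathcal W_{j-1}$. For $|E|=2j+1$, $T_E'$ is a combination of terms $(x-x_E)^{-j-3/2}(x-x_G)^j\,T_G$. The factor in front of $T_G$ is a finite sum of odd powers of $\sqrt{x-x_E}$ and has an algebraic primitive. Since $T_G'\in\mathcal W_{j-1}$, partial integration gives $T_E\in\mathcal W_j$. Proper faces have $|E|\le n-1$, so the first assertion follows from lemma \ref{L3}(a).

An $l$--fold iterated integral is an entry of a unipotent triangular fundamental matrix of size $l+1$. This gives $r\le m+1$. The triangular matrices of size at most $m$ with constant diagonal, and all commutative algebras, satisfy the identity $[Z_1,[Z_2,\ldots,[Z_{m-1},Z_m]\ldots]]$ of degree $m$. The remaining assertions follow from theorem \ref{T1}. \hfill$\Box$

\paragraph{\sc Remark :} For $n\le4$ this proof meets only integrals of rational functions of $x$ and of at most two square roots of linear functions. These are elementary, which recovers the results of Osan, Chu and Yu (2026) and Osan (2026) on polynomial densities.

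\medskip
The same method applies to the statistic of Greenwood (1946), the sum of squares of the $n+1$ spacings produced by $n$ uniform points in $[0,1]$. Let $G_n$ be its cdf. Gardner (1952) solved the case $n=3$.

\begin{theorem}\label{T3}
If $\fA$ has an identity of degree $d\ge2$ and $n\ge2d$, then $G_n$ is nowhere of class $\fA$ on $(1/2,1)$. In particular it is not elementary there for any $n\ge4$.
\end{theorem}

\paragraph{\sc Proof :} The spacings are uniform on a regular simplex. The partial integration which led to (\ref{Euler}), taken around the centroid, gives
\[
2\big(x-\tfrac1{l+1}\big)G_l'=l\,(G_l-G_{l-1}),\quad l=1,\ldots,n,\qquad G_0=1_{[1,\infty)} .
\]
This is a system of the form (\ref{sys}) with one face in each dimension, positive coupling coefficients and strictly decreasing singular points. Let $\Gamma^l$ be the solution whose components below $l$ are zero, whose $l$--th component is $(x-\frac1{l+1})^{l/2}$, and whose higher components vanish at $\frac1{l+1}$. The proof of lemma \ref{L4} applies without change.

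On $(1/2,1)$ the vector $(1-G_l)$ equals $\Gamma^0$. With $\eta_j=1/(2j+1)$, the vector $N_{\eta_d}\cdots N_{\eta_1}\Gamma^0$ is a non--zero multiple of $\Gamma^{2d}$. Its $n$--th component is non--zero, since otherwise the system would force all components to vanish. Now apply lemma \ref{L2}. \hfill$\Box$

\section*{\large 3. \ The distribution of $Q$ for analytic densities}

The proof of theorem \ref{T1} evaluates $f$ far from $[0,1]$. This is not possible for a rational density or for a truncated logistic or lognormal density, which have singularities in the complex plane. However, the breakpoints $1-1/k$ lie very close together for large $k$. They provide arbitrarily long chains of logarithms which involve $f$ only near the two end points.

\begin{theorem}\label{T4}
Let the density $f$ be analytic on the closed interval $[0,1]$, and let $\fA$ have an identity of degree $d$. There is an $n_0$, depending only on $f$ and $d$, such that for all $n\ge n_0$ at least one of the two pieces of $F_Q$ adjacent to $\xi=(n-1)/n$ is nowhere of class $\fA$. In particular, for each $r$ there are only finitely many $n$ for which all pieces are closed forms of order $r$.
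\end{theorem}

\paragraph{\sc Remarks :} Any finite list of solutions of systems (\ref{step}) has bounded order. So no such list yields $F_Q$ for infinitely many $n$, even if the parameters of the functions and the way in which they are composed may depend on $n$. Beta densities with non--integer parameters are not analytic at the end points, and no assertion is made about them.

\paragraph{\sc Proof :} By Runge's theorem $f$ is a uniform limit of polynomials on some $\varepsilon$--neighbourhood of $[0,1]$. So $w=\prod f(y_i)$ is a uniform limit of polynomials on the $\varepsilon$--neighbourhood of the cube, with $\varepsilon$ independent of $n$. All $O$--constants below depend only on $d$.

The faces with $0<x_E<1$ are those of type $(k-1,1)$ or $(1,k-1)$, with $x_E=1-1/k$. In particular all faces with $x_E=\xi$ are vertices. For the cube, the numbers $\ell$ and $\ell'$ of lemma \ref{L5} therefore tend to zero along small semicircles around $\xi$. Passing to the limit in lemma \ref{L3}, we see that the two adjacent pieces differ by
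\[
g=\sum_{x_E=\xi}\gamma^E[w].
\]
By lemma \ref{L1}(c) it suffices to verify the hypotheses of lemma \ref{L2} for $g$.

Put $\eta_j=1-1/(n-2j)$, $j=1,\ldots,d$. For polynomial weights, lemmas \ref{L3}(a) and \ref{L4} and symmetry give
\begin{equation}\label{local}
N_{\eta_d}\cdots N_{\eta_1}g=c\sum_{x_E=\eta_d}\gamma^E[w]
\end{equation}
with $c\ne0$ independent of $w$. Products whose indices are not applied in strictly increasing order give zero.

To carry these relations over to the given $w$, take the base point $x_0=\xi+n^{-2}$. The breakpoints near $\xi$ are more than $n^{-2}$ apart, and $\xi-\eta_d=O(n^{-2})$. So every product of at most $d+1$ of the loops is represented by a path of length $O(n^{-2})$ which keeps a distance of at least $n^{-2}/2$ from $\Sigma$. For such a path $\ell=O(1)$.

Consider the box $\chi^v$ of a vertex $v$ of type $(n-1,1)$; the other type is symmetric. By (\ref{cone}) the set $R$ of lemma \ref{L5} lies within $O(1/n)$ of $v$. A face $E\ni v$ of type $(k-1,1)$ with $k\ge n/2$ has $|o_E-v|\le1/k$ and hence $\rho_E=O(1/n)$. For every other face belonging to the box, $\rho_E\le2$ and $|t-x_E|\ge1/(2n)$ along the path, if $n$ is large. In both cases $\rho_E/|t-x_E|=O(n)$. Hence
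\[
e^\ell\ell'=O(1/n),
\]
and for large $n$ the set in (\ref{bound}) lies within $\varepsilon/2$ of the cube.

By (\ref{cone}), the regions of integration on the right of (\ref{local}) also lie within $O(1/n)$ of the cube for $\eta_d<x\le\xi+2n^{-2}$. So all the required continuations of $g$ exist, and the relations hold for the given $w$. By lemma \ref{L5}, applied to short paths, the right side of (\ref{local}) is analytic on this whole interval. It remains to show that it does not vanish identically as $x\downarrow\eta_d$.

Let $f$ vanish to the orders $\nu_0\ge0$ and $\nu_1\ge0$ at $0$ and $1$. For large $n$ it is positive at $1/(n-2d)$ and $1-1/(n-2d)$, which are the free coordinates of the points $o_E$ in (\ref{local}). For one of these faces, of type $(a,b)$, put $s=a(\nu_0+1)+b(\nu_1+1)$. Near $o_E$ the integrand $\chi^Ew$ has the sign $(-1)^s$. By (\ref{cone}) the region has an extent of order $x-\eta_d$ in each fixed coordinate and of order $(x-\eta_d)^{1/2}$ in each of the $2d$ free ones. Therefore
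\[
(-1)^s\,\gamma^E[w](x)\big/(x-\eta_d)^{s+d}
\]
stays between two positive constants as $x\downarrow\eta_d$. Only two types of faces occur. If their values of $s$ agree, all terms have the same sign. Otherwise the type with the smaller $s$ dominates. Thus (\ref{local}) is non--zero, and lemma \ref{L2} applies. The last assertion follows from the identity $P_{4r-2}$. \hfill$\Box$

\section*{\large References}
\begingroup\parindent0pt\parskip4pt

Amitsur, A.S. and Levitzki, J. (1950) Minimal Identities for Algebras, \textit{Proceedings of the American Mathematical Society} \textbf{1}, 449--463.

Ax, J. (1971) On Schanuel's Conjectures, \textit{Annals of Mathematics} \textbf{93}, 252--268.

Bl\'azquez--Sanz, D., Casale, G., Freitag, J. and Nagloo, J. (2021) A Differential Approach to Ax--Schanuel, I, arXiv:2102.03384.

Gardner, A. (1952) Greenwood's ``Problem of Intervals'': An Exact Solution for $n=3$, \textit{Journal of the Royal Statistical Society B} \textbf{14}, 135--139.

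Greenwood, M. (1946) The Statistical Study of Infectious Diseases, \textit{Journal of the Royal Statistical Society} \textbf{109}, 85--110.

Khovanskii, A. (2014) \textit{Topological Galois Theory}, Springer, Heidelberg.

Lasserre, J.B. (1998) Integration on a Convex Polytope, \textit{Proceedings of the American Mathematical Society} \textbf{126}, 2433--2441.

Osan, R. (2026) Closed Forms All the Way Up: The Sample Variance of Four Observations, arXiv:2610.15174.

Osan, R., Chu, K.T. and Yu, R. (2026) Closed Forms and Open Obstructions: The Sample Variance of Three Observations, arXiv:2609.25333.

Rietz, H.L. (1931) Note on the Distribution of the Standard Deviation of Sets of Three Variates Drawn at Random from a Rectangular Distribution, \textit{Biometrika} \textbf{23}, 424--426.

Rosset, S. (1976) A New Proof of the Amitsur--Levitski Identity, \textit{Israel Journal of Mathematics} \textbf{23}, 187--188.

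Royen, T. (2008) The Exact Distribution of the Sample Variance from Bounded Continuous Random Variables, arXiv:0810.1572.

Singer, M.F. (1985) Solving Homogeneous Linear Differential Equations in Terms of Second Order Linear Differential Equations, \textit{American Journal of Mathematics} \textbf{107}, 663--696.

Vassiliev, V.A. (2014) There Are No Algebraically Integrable Ovals in Even--Dimensional Spaces, arXiv:1407.7221.

\endgroup
\end{document}
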